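\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\reg}{\operatorname{reg}}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\Pr}{\mathbf{Pr}}
\newcommand{\I}{\mathbf{1}}
\newtheorem{thm}{Theorem}[section]

\title{A Counting Proof of the Offset Tree Regret Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Offset Tree of Beygelzimer and Langford chooses among $k$ actions by a
knockout tournament whose matches are decided by a binary classifier. Its
regret is at most $k-1$ times that of the classifier. We prove this theorem,
with its sharper distribution-dependent constant, by counting how often the
logged action loses. The matches form a spanning tree on the actions, and
rooting that tree at the choice of a competing policy gives a competing
classifier. The advantage of this classifier in weighted error is exactly the
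advantage of the policy in reward. The proof needs no two-action lemma, no
regrets at individual nodes, and no induction over subtrees.
\end{abstract}

\section{Introduction}
A log of past decisions shows the outcome of each action taken and nothing
about the alternatives. A clinic, for example, records how a patient responded
to one treatment, and would like to learn from such records which of $k$
treatments to give the next patient.

The Offset Tree~\cite{BL} turns this task into ordinary binary classification.
Its main guarantee is that a nearly optimal classifier yields a nearly optimal
policy. This paper derives the guarantee from a familiar fact: in a knockout
tournament, everyone but the champion loses exactly once.

\subsection*{Problem Definition}
A \emph{partial label problem} with $k\ge2$ actions is a distribution $D$ on
$X\times[0,1]^k$. Data arise as follows.
\begin{enumerate}
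\item A context $x$ and rewards $\vec r=(r_1,\dots,r_k)$ are drawn from $D$.
\item Given $x$, and independently of $\vec r$, an action $a$ is drawn. Each
action has a known probability $p(a)>0$, which may depend on $x$.
\item The learner receives the \emph{record} $(x,a,r_a,p(a))$.
\end{enumerate}
The value and the regret of a policy $\pi:X\to\{1,\dots,k\}$ are
\[
\eta(\pi,D)=\E_{(x,\vec r)\sim D}[r_{\pi(x)}],\qquad
\reg_\eta(\pi,D)=\sup_{\pi'}\eta(\pi',D)-\eta(\pi,D).
\]

\subsection*{Existing Approaches}
The proof in~\cite{BL} works node by node. It first treats two actions: it
conditions on $x$, computes the expected weighted error of each prediction, and
identifies the regret of a wrong prediction with a gap in mean reward. An
induction then bounds the regret of each subtree by the sum of the regrets of
its nodes, with two cases according to where the subtree's best action lies.
Finally the weights are normalized.

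The Filter Tree is analyzed by the same induction~\cite[Theorem 2]{ECT}. One can
unroll it into a telescoping sum along the path to the best action; see Li and
Lin~\cite{LL} for a path bound of this kind. That version still computes the
regret at each node and then chains the nodes together.

\subsection*{Results}
Section~\ref{sec:tree} proves the Offset Tree regret
theorem~\cite[Theorem 4.1]{BL}, with both of its inequalities, for every problem,
classifier and tree. The simplification comes from grouping the binary examples
by record instead of by node. All examples from one record concern the same
action and carry the same weight, so a classifier's error on them is determined
by the number of times it rejects that action. We compare two classifiers for
which this number is always $0$ or $1$. Conditional mean rewards, best actions
and optimal classifiers never enter the argument, and the result is an identity
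valid for each record.

Section~\ref{sec:tight} uses the identity to show that the bound is attained.
The lower bound for arbitrary reductions~\cite[Theorem 5.1]{BL} is a separate
result, which we do not reprove.

\subsection*{Related Work}
The algorithm, the offset and the theorem are due to Beygelzimer and
Langford~\cite{BL}. Weighting by $1/p(a)$ goes back to Horvitz and
Thompson~\cite{HT}, and removing weights by rejection sampling is the Costing
method~\cite{ZLA}. For two actions, the equivalence between flipping a label and
negating its weight is also used in learning treatment rules; see Zhou and
Kosorok~\cite[Section 2.2]{ZK}, who credit it to Liu et al. Majzoubi et
al.~\cite{CATS} extend tree reductions to continuous actions.

Counting the losers of a tournament is folklore (see~\cite[Section
5.3.3]{Knuth}), and representing its outcome by a rooted spanning tree is
standard in work on tournament fixing~\cite{VW,WPLX}. Our identity is in the
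spirit of the performance difference lemma~\cite{KL}, which also compares a
policy exactly with an arbitrary competitor. What we add is the use of the
re-rooted spanning tree as a classifier, a step we have not seen in earlier
analyses.

\section{Basic Definitions}\label{sec:defs}
All policies and classifiers are measurable functions. If $Q$ is a distribution
of pairs $(u,y)$ with a binary label $y$, the error rate and the regret of a
classifier $h$ are
\[
e(h,Q)=\Pr_{(u,y)\sim Q}[h(u)\ne y],\qquad
\reg_e(h,Q)=e(h,Q)-\inf_{h'}e(h',Q).
\]
As in~\cite{BL}, the infimum ranges over all classifiers.

Suppose that a random record produces several binary examples with a common
weight $w\ge0$. Pooling the examples of all records, and keeping each with
probability proportional to its weight (Costing), gives the \emph{induced
distribution}
\[
Q(B)=\frac{\E[w\cdot\#\{\text{examples in }B\}]}{W},\qquad
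W=\E[w\cdot\#\{\text{examples}\}].
\]
Let $L(h)$ be $w$ times the number of the record's examples that $h$ mislabels.
Taking $B=\{(u,y):h(u)\ne y\}$ in the definition gives
\begin{equation}\label{eq:cost}
\E[L(h)]=W\,e(h,Q).
\end{equation}

\section{The Offset Tree Reduction}\label{sec:tree}
We recall the algorithm and then prove the theorem, for all $k\ge 2$ at once.

\subsection{The Algorithm}
Fix a binary tree $T$ with the $k$ actions as leaves and $k-1$ internal nodes.
A classifier $c$ assigns a side, left or right, to each pair $(x,v)$ of a context
and an internal node.

\paragraph{Testing.}
On context $x$, each leaf sends its action to its parent. Each internal node $v$
holds a \emph{match} between the two actions it receives, sends up the one on
side $c(x,v)$, and rejects the other. The champion is $\pi_c(x)$. We write
$v(a,a')$ for a node whose match is between $a$ and $a'$.

\paragraph{Training.}
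A record $(x,a,r_a,p(a))$ produces one example, with features $(x,v)$, for each
match $v$ that $a$ plays on $x$. The label is the side of $a$ if $r_a\ge\frac12$,
and the opposite side otherwise. The weight is $w=|r_a-\frac12|/p(a)$. The nodes
are trained from the leaves upward, so the players at a node are known when its
turn comes.

\medskip
Let $Q_D$ be the distribution induced by these examples (see also
Appendix~\ref{app}). Averaging over the logged action cancels the factor
$1/p(a)$, so each action contributes $|r_a-\frac12|$ to the total weight for each
match it plays:
\begin{equation}\label{eq:W}
W=\E_{(x,\vec r)\sim D}\sum_{v(a,a')\in T}
\Big[\,\big|r_a-\tfrac12\big|+\big|r_{a'}-\tfrac12\big|\,\Big]\;\le\;k-1.
\end{equation}
If $W=0$, all rewards equal $\frac12$ almost surely and every policy has zero
regret, so we assume $W>0$.

The matches, and hence $Q_D$, are those produced by $c$. Another classifier $h$
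evaluated on $Q_D$ gives its verdicts on these same matches, without replaying
the tournament. We say that $h$ \emph{rejects} the player at $v$ on the side
opposite to $h(x,v)$.

\subsection{The Regret Theorem}
\begin{thm}[Offset Tree Regret~\cite{BL}]\label{thm:main}
Let $D$ be any partial label problem with $k$ actions and let $c$ be any binary
classifier. With $W$ as in~\eqref{eq:W},
\[
\reg_\eta(\pi_c,D)\;\le\;W\,\reg_e(c,Q_D)\;\le\;(k-1)\reg_e(c,Q_D).
\]
\end{thm}

\begin{proof}
Let $\pi$ be any policy. For each $x$, regard the $k-1$ matches as the edges of a
graph on the $k$ actions. Passing repeatedly from an action to the one that beat
it leads to the champion, so the graph is connected and is therefore a tree.
Let $h$ be the classifier that rejects, in each match, the player farther from
$\pi(x)$ in this tree.

Every action other than $\pi(x)$ has exactly one edge leading toward $\pi(x)$.
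Thus $h$ rejects each action once, except $\pi(x)$, which it never rejects. By the
knockout rule, $c$ does the same with $\pi_c(x)$ as the exception.

Now take a record $(x,a,r_a,p(a))$. If $r_a\ge\frac12$, a classifier errs in
exactly those matches of $a$ where it rejects $a$. If $r_a<\frac12$, it errs in
exactly the other matches of $a$. In both cases, each rejection of $a$ changes
$L$ by $(r_a-\frac12)/p(a)$, so
\begin{equation}\label{eq:record}
L(c)-L(h)=\frac{r_a-\frac12}{p(a)}\,
\Big[\I\big(a=\pi(x)\big)-\I\big(a=\pi_c(x)\big)\Big].
\end{equation}
The average of the right side over $a\sim p$ is $r_{\pi(x)}-r_{\pi_c(x)}$.
Averaging also over $D$ and using~\eqref{eq:cost},
\begin{equation}\label{eq:id}
\eta(\pi,D)-\eta(\pi_c,D)=W\big[e(c,Q_D)-e(h,Q_D)\big]\le W\,\reg_e(c,Q_D).
\end{equation}
Take the supremum over $\pi$, and recall that $W\le k-1$.
\end{proof}

\noindent\textbf{Note:}\quad
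The verdicts of $h$ on $x$ depend only on $\pi(x)$ and the $k-1$ values $c(x,v)$.
So $h$ is measurable and does not look at the logged action or the rewards.
For an illustration, suppose that $1$ beats $2$, $3$ beats $4$, and $1$ beats $3$
in the final, while $\pi(x)=4$. With each arrow pointing away from the rejected
player, the two classifiers are
\[
c:\quad 2\to\mathbf{1}\leftarrow3\leftarrow4,
\qquad\qquad
h:\quad 2\to1\to3\to\mathbf{4}.
\]

\section{Tightness}\label{sec:tight}
The inequality in~\eqref{eq:id} is an equality when $h$ is optimal for $Q_D$.
This happens for the $k$-action version of the two-action example in~\cite{BL}.

\begin{thm}[Tightness]\label{thm:tight}
Let $x$ be uniform on $[0,1]$ and let $\vec r=(1,0,\dots,0)$ always. Then every
classifier $c$ satisfies $\reg_\eta(\pi_c,D)=(k-1)\reg_e(c,Q_D)$, and the common
value can be any $t\in[0,1]$.
\end{thm}

\begin{proof}
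Here $W=k-1$, and $\pi\equiv1$ is an optimal policy. Let $h$ be the classifier
built from it above. In a match involving action $1$, every label is the side of
action $1$, and $h$ predicts that side. In any other match the two labels have
equal mass under $Q_D$. So $h$ is optimal, and~\eqref{eq:id} gives the equality.
To obtain the value $t$, let $c$ make action $2$ the champion when $x<t$, and
action $1$ otherwise.
\end{proof}

For $k=2$, Theorems~\ref{thm:main} and~\ref{thm:tight} give both parts of the
Binary Offset theorem~\cite[Theorem 3.1]{BL}, which was the starting point of the
original analysis.

\section{Discussion}
The proof uses only that each of $k-1$ matches eliminates one surviving action.
It therefore applies unchanged if the pairings are chosen as a function of $x$
and of earlier results, with no fixed tree $T$. The value $\frac12$ matters only
in~\eqref{eq:W}, since any bounded offset depending on $x$ alone cancels
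when~\eqref{eq:record} is averaged.

Identity~\eqref{eq:record} involves no expectation, so it can also be summed over
an arbitrary data set. Score a policy $\pi$ by summing
$\I(a=\pi(x))(r_a-\frac12)/p(a)$ over the records. Its lead over $\pi_c$ is then
exactly the weighted training error that $h$ saves over $c$. As in the original
theorem, the comparison is with unrestricted classifiers: $h$ need not lie in the
class that the base learner searches.

\appendix
\section{The Induced Distribution}\label{app}
This appendix concerns the statement of the theorem and is not part of its proof.
In~\cite{BL}, the classifier is trained on the union of the nodes' training sets,
and the proof gives node $v(a,a')$ the expected weight
$|r_a-\frac12|+|r_{a'}-\frac12|$. This is the distribution $Q_D$ used above. That
paper also describes $Q_D$ informally by a uniform draw from the examples that a
record produces. The draw must be understood as one from the pooled examples.
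Keeping just one example per record, with its weight unchanged, would make the
theorem false.

To see this, take a single context and $\vec r=(1,\frac12,\frac78)$, and let $c$
make $1$ beat $2$ and then $3$ beat $1$. The policy regret is $\frac18$, and every
label of positive weight in the first match agrees with $c$. If each of the two
examples of action $1$ were kept with probability $\frac12$, the final would carry
expected weight $\frac14$ for action $1$ and $\frac38$ for action $3$, and $c$ would
have zero binary regret. With pooling these weights are $\frac12$ and $\frac38$.
Then $W=\frac{11}{8}$ and $\reg_e(c,Q_D)=\frac1{11}$, so the first inequality of
Theorem~\ref{thm:main} holds with equality.

\end{document}
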